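# Uniqueness of Adapted Locally Minimax Bands in the Multiplicative Intensity Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $N_n$ be a point process on $[0,1]$ with intensity $\alpha_tZ_{nt}$ relative to a filtration $\{F_{nt}\}$. The exposure $Z_n$ is predictable and observed, while the function $\alpha$ is unknown. The integral $A(\alpha;t)=\int_0^t\alpha_s\,ds$ is usually estimated by Aalen's process

$$\hat A_n(t)=\int_0^tZ_{ns}^{-1}I\{Z_{ns}>0\}\,N_n(ds).\tag{1.1}$$

Millar, 1988, proved that $\hat A_n$ is locally asymptotically minimax (LAM), and studied confidence bands of various shapes centred at it. In his Complement 5.4 he mentions a second property, which smoothed competitors may lack: $\hat A_n$ is *adapted*, so its value at time $t$ uses only what has been seen by then. This paper asks whether the two properties together determine the centre of the band.

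In one-dimensional parametric problems the LAM property alone determines an estimator up to asymptotic equivalence (Hájek, 1972). From dimension three on this fails, because of the Stein effect (Stein, 1956; Brown, 1966). For the drift of a Gaussian process under quadratic loss, Stein estimators were constructed by Berger and Wolpert, 1983, and by Privault and Réveillac, 2008. As the latter authors point out, their estimators anticipate.

We consider bands of fixed continuous positive width on a closed set $J$ of inspection times, and judge a centre by its coverage probability. We assume that $Z_n/n$ has a continuous positive deterministic limit, and work near a continuous positive parameter $\alpha_0$ which is radial in Millar's sense. The answer, theorem 2.1, depends only on the number of positive times in $J$.

* With *at most three*, every adapted LAM centre is asymptotically equivalent to $\hat A_n$ at those times.
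* With *four or more*, and in particular on an interval, some adapted centre has strictly larger limiting coverage than $\hat A_n$, uniformly on each $n^{-1/2}$-neighborhood of $\alpha_0$.

Theorem 2.2 gives a similar improvement for bounded increasing functions of the supremum error on $[0,1]$. The improvements are local. They depend on $\alpha_0$, the limiting exposure and the loss, and we do not estimate their size.

The case of four times is not the ordinary Stein effect. We show that the first two values of the centre cannot be changed, so only two are free. However, the early noise still affects coverage, and acts as a nuisance coordinate. It enters through an odd moment of some order $k\ge3$, and in the scaling arguments it counts as $1/k$ of a dimension. Informally, four times give dimension $2+1/k$, whereas three give at most $1+2/3$.

That nuisance coordinates can destroy admissibility was conjectured by Stein, and shown by Portnoy, 1975; Brown, 1979, explains the role of moments. The closest results are Berger's. Under regularity conditions, Berger, 1976a, proved admissibility for one of three location coordinates under strictly convex loss, and Berger, 1976b, gave conditions for inadmissibility for two of three. The idea of scaling the coordinates unequally is taken from this literature. The work here is to derive the restrictions imposed by adaptedness, to handle a discontinuous even loss with $k$ unknown, and to prove the required non-degeneracy for every width function and every inspection set.

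Section 2 states the theorems. Section 3 proves uniqueness, section 4 gives a criterion for improvement, and section 5 verifies it for bands. The supporting propositions are proved in section 6.

## 2. LAM property and uniqueness.

Let $\mathbf A$ be a set of non-negative integrable functions, and let $P^n_\alpha$ be the law of the data for $\alpha\in\mathbf A$. Any nuisance parameter is held fixed. Write $\|\cdot\|$ for the supremum norm. Fix $\alpha_0\in\mathbf A$, and put $A_0=A(\alpha_0;\cdot)$ and

$$D(n,c)=\{\alpha\in\mathbf A:n^{1/2}\|A(\alpha;\cdot)-A_0\|\le c\}.$$

Let $J\subset[0,1]$ be closed, and let $b:J\to(0,\infty)$ be continuous. The coverage of an estimator $T_n$ is

$$C_n(T_n,\alpha)=P^n_\alpha\{n^{1/2}|T_n(t)-A(\alpha;t)|\le b(t)\text{ for all }t\in J\}.$$

With $q$ as in (2.3) below and $W$ a standard Brownian motion, set

$$\Phi_t=\int_0^t\alpha_{0s}q_s^{-1}ds,\qquad X=W\circ\Phi,\qquad 1-\eta=P\{|X|\le b\text{ on }J\}.\tag{2.1}$$

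The number $1-\eta$ is the limiting coverage of $\hat A_n$. In accordance with Millar's theorem 2.1, we call $T_n$ *LAM* if

$$\liminf_n\inf_{\alpha\in D(n,c)}C_n(T_n,\alpha)\ge1-\eta\quad\text{for every }c.\tag{2.2}$$

We call it *adapted* if $T_n(t)$ is $F_{nt}$-measurable for each $t$.

**THEOREM 2.1.** *Assume (2.3) and (2.4) below.*

*(a) Suppose $J\setminus\{0\}=\{t_1<\dots<t_m\}$ and $T_n$ is adapted and LAM. Then*

$$n^{1/2}[T_n(t_i)-\hat A_n(t_i)]\to0\quad\text{in }P^n_{\alpha_0}\text{ probability}$$

*for $i\le\min(m,2)$. If $m\le3$, this holds for all $i$.*

*(b) Suppose $J\setminus\{0\}$ has at least four points. Then there is an adapted $T_n$ for which (2.2) holds with strict inequality for every $c$.*

The assumptions are as follows.

(2.3) The functions $\alpha_0$ and $q$ are continuous and strictly positive on $[0,1]$. For each $c$ and each sequence $\alpha_n\in D(n,c)$, $\|n^{-1}Z_n-q\|\to0$ in $P^n_{\alpha_n}$ probability.

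(2.4) There is a set $H_0$ of bounded functions, dense in $H=L^2(d\Phi)$, such that for $h\in H_0$ the function $\alpha_{nh}=\alpha_0(1+n^{-1/2}h/q)$ belongs to $\mathbf A$ for large $n$. Its likelihood ratio against $\alpha_0$ on $F_{nt}$ has the usual form

$$L_{nh}(t)=\exp\Big\{\int_0^t\log(1+n^{-1/2}h/q)\,dN_n-n^{-1/2}\int_0^t(h/q)\alpha_0Z_n\,ds\Big\}.$$

We use these assumptions through two standard consequences of the martingale central limit theorem (Rebolledo, 1980; cf. Millar, 1988, section 2). First, if $\alpha_n\in D(n,c)$, then

$$n^{1/2}[\hat A_n-A(\alpha_n;\cdot)]\Rightarrow X\quad\text{under }P^n_{\alpha_n}.\tag{2.5}$$

Second, put $X_n=n^{1/2}(\hat A_n-A_0)$. Under $P^n_{\alpha_0}$, jointly with $X_n\Rightarrow X$ and at any finitely many times,

$$L_{nh}(t)\Rightarrow L_h(t)=\exp\Big\{\int_0^th\,dX-\tfrac12\int_0^th^2d\Phi\Big\}.\tag{2.6}$$

The next result covers losses such as Millar's example $\|x\|\wedge a$. Its proof is in section 6.

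**THEOREM 2.2.** *Assume (2.3). Let $g$ be bounded, non-decreasing and not constant on $(0,\infty)$. There is an adapted $T_n$ such that, for every $c$,*

$$\limsup_n\sup_{\alpha\in D(n,c)}E^n_\alpha\,g(n^{1/2}\|T_n-A(\alpha;\cdot)\|)<E\,g(\|X\|).$$

**Example 2.1: censored data.** Take iid lifetimes with continuous positive hazard $\alpha_0$, independently censored by a continuous cdf $G$ with $G(1)<1$. Then (2.3) holds with $q=e^{-A_0}(1-G)$. Condition (2.4) holds if $\mathbf A$ contains all hazards. It also holds for the class of increasing hazards when $\alpha_0$ has a continuous positive derivative: take $H_0=\{h:h/q\in C^1\}$.

**Remark 2.1.** The margin of improvement depends on $c$. Thus there is no conflict with Millar's lower bound, in which $c\uparrow\infty$.

## 3. At most three inspection times.

Let $J\setminus\{0\}=\{t_1<\dots<t_m\}$. Put $K_0=\prod_i[-b(t_i),b(t_i)]$ and $\Sigma_{ij}=\Phi_{t_i\wedge t_j}$. For an adapted LAM estimator define

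$$S_{ni}=n^{1/2}[T_n(t_i)-A_0(t_i)],\qquad Y_{ni}=X_n(t_i).$$

Let $(S,Y)$ be any subsequential weak limit under $P^n_{\alpha_0}$, allowing $S$ to have infinite coordinates. Define $Q_\theta$, for $\theta\in R^m$, by giving $Y$ the law $N(\theta,\Sigma)$ and keeping the conditional law of $S$ given $Y$. These measures are mutually equivalent. Put $a=S-Y$.

**Proposition 3.1.** *For all $\theta$, $Q_\theta\{S-\theta\in K_0\}\ge1-\eta$. If $m>2$, the $Q_\theta$-law of $(a_1,a_2)$ depends only on $(\theta_1,\theta_2)$.*

The next proposition is a form of the method of Blyth, 1951. Let $\varphi$ be the $N(0,\Sigma)$ density. The distribution $\sigma_i=\varphi\,\partial_iI_{K_0}$ is a finite odd signed measure on the boundary of $K_0$.

**Proposition 3.2.** *There are $\delta,C>0$ with the following property. Let $\pi>0$ be smooth and integrable, and let the first and second derivatives of $\log\pi$ be bounded by $\delta$. Put*

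$$B_i(y)=\int\frac{\pi(y-w)}{\pi(y)}\,\sigma_i(dw).$$

*Then, with the sum taken over those $i$ for which $a_i$ is not a.s. zero,*

$$\int\pi(\theta)E_\theta(|a|^2\wedge1)\,d\theta\le C\sum_i\int\pi B_i^2.\tag{3.1}$$

**Proof of theorem 2.1(a).** Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $v=(\theta_i)_{i\le\min(m,2)}$. We begin with a two-dimensional admissibility argument of the classical kind (cf. Brown and Fox, 1974). For small $\beta,\epsilon,\epsilon'>0$ take

$$\pi(\theta)=\langle v\rangle^{-\beta}e^{-\epsilon\langle v\rangle}\prod_{i>2}\epsilon'e^{-\epsilon'\langle\theta_i\rangle}.$$

Each $\sigma_i$ has compact support and total mass zero, so $|B_i|\le C(\beta\langle v\rangle^{-1}+\epsilon+\epsilon')$. The right side of (3.1) is therefore at most $C(\beta+\epsilon^\beta)+C_{\beta,\epsilon}\epsilon'^2$. By proposition 3.1, the left side is at least a fixed multiple of

$$\int_{|v|\le1}E_\theta\big(|(a_i)_{i\le2}|^2\wedge1\big)\,dv.$$

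Let $\epsilon'\to0$, then $\epsilon\to0$, then $\beta\to0$. It follows that $a_i=0$ a.s. for $i\le\min(m,2)$.

Now let $m=3$. Only $B_3$ can remain in (3.1). Choose orthonormal coordinates $(x,z)\in R\times R^2$ such that $\int w\,\sigma_3(dw)$ lies on the $x$ axis, and take

$$\pi=\exp\{-\langle x/L^3\rangle-\langle z/L\rangle\}.$$

Expand $\pi(y-w)$ in powers of $w$. The terms of orders zero and two integrate to zero against the odd measure $\sigma_3$. The term of order one involves only $\partial_x\pi=O(L^{-3})\pi$. All third derivatives of $\pi$ are also $O(L^{-3})\pi$. Hence $B_3=O(L^{-3})$.

Since $\int\pi=O(L^5)$, the right side of (3.1) is $O(L^{-1})$. Letting $L\to\infty$ gives $a_3=0$ a.s. The subsequential limit was arbitrary, so (a) follows. ∎

## 4. Adapted improvements.

From now on time is measured by the clock $\Phi$. Thus $X=W$ on $[0,\tau]$, where $\tau=\Phi_1$, and we extend $W$ to $[0,\infty)$. For smooth $h$ with compact support write $\zeta(h)=\int h'\,dW$.

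The improvements observe three statistics up to a time $s$, and alter the estimate after $s$. Let $\xi=\xi(W)\in R^3$ consist of integrals of $W$ against three finite signed measures on $[0,s]$. Let $h_1,\dots,h_d\in C_c^\infty(s,\infty)$, and let $l$ be a bounded, even, measurable loss on paths. Define signed measures $\nu_i$ on $R^3$, and a $d\times3$ matrix $M$, by

$$\int f\,d\nu_i=-E[l(W)\zeta(h_i)f(\xi)],\qquad M_{ij}=\int\xi_j\,d\nu_i.\tag{4.1}$$

The $\nu_i$ are odd and have all exponential moments.

**Proposition 4.1.** *Suppose that either*

*(i) $d=3$ and $M$ is invertible; or*

*(ii) $d=2$, $M$ has rank two, and for a vector $\kappa$ spanning its kernel some moment $\int(\kappa\cdot\xi)^kd\nu_i$ is non-zero.*

*Then there is a bounded smooth $\gamma:R^3\to R^d$ such that*

$$E\,l\Big(W+\sum_i\gamma_i(u+\xi)h_i\Big)<E\,l(W)\quad\text{for all }u\in R^3.\tag{4.2}$$

The corresponding estimator is

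$$T_n=\hat A_n+n^{-1/2}\sum_i\gamma_i(\xi(X_n))\,h_i.\tag{4.3}$$

It is adapted, because the $h_i$ vanish on $[0,s]$.

**Corollary 4.1.** *Assume (2.3) and (i) or (ii), and let $l$ be a.s. continuous at $W$ in supremum norm. Then, for every $c$,*

$$\limsup_n\sup_{\alpha\in D(n,c)}E^n_\alpha\,l\big(n^{1/2}[T_n-A(\alpha;\cdot)]\big)<E\,l(W).$$

*Proof.* Choose $\alpha_n\in D(n,c)$ attaining the upper limit along a subsequence. The vectors $\xi(n^{1/2}[A(\alpha_n;\cdot)-A_0])$ are bounded, so we may suppose that they converge to some $u$. By (2.5) the normalized error converges in law to the argument of $l$ in (4.2). By the Cameron–Martin theorem, applied conditionally on the path up to $s$, this limit is absolutely continuous with respect to $W$. So the risks converge to the left side of (4.2). ∎

## 5. Four or more inspection times.

### (5.A). Monotonicity inside a band.

Set $b=\infty$ off $J$. Then $b$ is lower semicontinuous, with minimum $b_0>0$. Let $K(s,t)$ be the event that $|W|\le b$ on $(s,t]$, and let $K=K(0,\infty)$. Any continuous path lying strictly inside the band has a tube around it which is also inside. Brownian motion and Brownian bridges give positive probability to such tubes, and we use this without further comment.

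For $0<u<s$ and $h\in C_c^\infty(s,\infty)$ define

$$\chi_{u,s}(y)=y^{-1}E[W_u\mid W_s=y,\ K(0,s)],\qquad0<y<b(s),$$

$$\psi_{h,s}(y)=-E[\zeta(h)I_{K(s,\infty)}\mid W_s=y].$$

The function $\psi_{h,s}$ is bounded and odd. If $s<s'$ and $h\in C_c^\infty(s',\infty)$, reflection at the first zero gives, for $y>0$,

$$\psi_{h,s}(y)=E[\psi_{h,s'}(W_{s'});\ K(s,s'),\ W>0\text{ on }[s,s']\mid W_s=y].\tag{5.1}$$

**Proposition 5.1.**

*(i) $\chi_{u,s}$ is non-increasing.*

*(ii) If $h\ge0$, then $\psi_{h,s}\ge0$ on $(0,\infty)$. If also $\tilde h\ge0$ is supported to the right of the support of $h$, then*

$$\psi_{h,s}(y)\psi_{\tilde h,s}(y')\le\psi_{h,s}(y')\psi_{\tilde h,s}(y),\qquad0<y<y'.$$

*(iii) If $u>0$, and $h\in C_c^\infty(u,\infty)$ is non-negative and is positive somewhere on $J$, then $E[W_u\zeta(h);K]<0$.*

**Proposition 5.2.** *Let $t\in J$, $t>0$. For a dense set of $s>t$, there is $u\in J\cap(0,s)$ such that $\chi_{u,s}$ is not constant.*

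### (5.B). Proof of theorem 2.1(b).

We apply corollary 4.1 with $l=1-I_K$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $r\mapsto P\{|W|\le rb\}$ is log-concave. It is positive on $(0,\infty)$, and hence continuous there. Thus $l$ is a.s. continuous at $W$. It remains to arrange condition (ii) of proposition 4.1.

*The two directions.* Choose $0<t_1<t_2<t_3<t_4$ in $J$, and numbers $t_3<s_1<s_2<t_4$. Take non-negative $h_0\in C_c^\infty(t_2,s_1)$ and $h_2\in C_c^\infty(s_2,\infty)$ with $h_0(t_3)>0$ and $h_2(t_4)>0$. For $s\ge t_1$ and $h\in C_c^\infty(s,\infty)$ put

$$\Lambda(h)=-E[W_{t_1}\zeta(h);K]=E[W_{t_1}\psi_{h,s}(W_s);K(0,s)].\tag{5.2}$$

By proposition 5.1(iii), $\Lambda(h_0)$ and $\Lambda(h_2)$ are positive. In particular $\psi_{h_2,s_2}$ is positive on a subset of $(0,b(s_2))$ of positive measure. So (5.1) gives

$$\psi_{h_2,s}>0\text{ on }(0,b(s))\quad\text{for all }s<s_2.\tag{5.3}$$

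Apply (5.1) again with $s'=s_1$, keeping only the paths which stay in $(0,b_0)$. This gives $\psi_{h_2,s}(b_0/2)\ge c_1>0$, uniformly for $s\le\max\operatorname{supp}h_0$.

By a partition of unity, write $h_0$ as a sum of $O(1/\epsilon)$ non-negative smooth functions. Each is supported in an interval of length $\epsilon$ and has derivative $O(1/\epsilon)$. One of them, which we call $h_1$, has $\Lambda(h_1)\ge c_2\epsilon$. By proposition 5.2, choose $s>t_2$ and $u\in J\cap(0,s)$ such that $\operatorname{supp}h_1\subset(s,s+2\epsilon)$ and $\chi=\chi_{u,s}$ is not constant. Write $\psi_i=\psi_{h_i,s}$.

The ratio $R=\psi_1/\psi_2$ is non-decreasing on $(0,b(s))$, by proposition 5.1(ii). We claim that it is not constant if $\epsilon$ is small. Since $\int h_1'=0$, the variable $\zeta(h_1)$ is independent of the path outside $(s,s+2\epsilon)$. Only paths which leave the band during that interval can therefore contribute to $\psi_1$, and

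$$\psi_1(b_0/2)\le\|h_1'\|_2\,P\{K(s,s+2\epsilon)^c\mid W_s=b_0/2\}^{1/2}\le C\epsilon^{-1/2}e^{-c_3/\epsilon}.$$

Thus $R(b_0/2)=o(\epsilon)$. If $R$ were constant, (5.2) would make it equal to $\Lambda(h_1)/\Lambda(h_2)\ge c_2\epsilon/\Lambda(h_2)$. This proves the claim. Fix such an $\epsilon$.

*The rank.* Take $\xi=(W_{v_1},W_{v_2},W_{v_3})$, where $v_3=s$ and $v_1<v_2$ are points of $J\cap(0,s)$, one of which is $u$. Then

$$\int f\,d\nu_i=-E[f(\xi)\psi_i(W_s);K(0,s)].$$

Let $p_s$ be the density of $W_s$ on $K(0,s)$. Let $\mu$ be the probability on $(0,b(s))$ with density proportional to $y\psi_2(y)p_s(y)$, which is strictly positive. The minor of $M$ belonging to $W_u$ and $W_s$ is a non-zero multiple of

$$\int R\chi\,d\mu-\int R\,d\mu\int\chi\,d\mu.$$

This is strictly negative, because $R$ and $\chi$ are non-constant and oppositely monotone. So $M$ has rank two.

*The higher moment.* Let $\kappa\ne0$, and let $j$ be the last index with $\kappa_j\ne0$. We may suppose $\kappa_j>0$. Conditioning at time $v_j$ gives

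$$-\int e^{\lambda\kappa\cdot\xi}d\nu_2=E[e^{\lambda\kappa\cdot\xi}\psi_{h_2,v_j}(W_{v_j});K(0,v_j)].\tag{5.4}$$

Put $m_0=\sum_{i<j}|\kappa_i|b(v_i)$. This is finite because $v_1,v_2\in J$. For $\lambda>0$, the paths with $W_{v_j}<0$ contribute $O(e^{\lambda m_0})$ to (5.4). On the remaining paths of $K(0,v_j)$ the integrand is a.s. positive, by (5.3). For some $\delta>0$, these include a set of positive probability on which $\kappa\cdot\xi>m_0+\delta$.

Hence (5.4) is positive for large $\lambda$, and some moment $\int(\kappa\cdot\xi)^kd\nu_2$ is non-zero. Condition (ii) holds. ∎

### (5.C). Complements.

**Complement 5.1: estimated widths.** Theorem 2.1 remains true if $b$ is replaced in $C_n$ by a random $b_n$, provided $\sup_J|b_n-b|\to0$ in probability along every sequence in $D(n,c)$. Indeed, the passage to the limit in (a) uses only that the band is closed, and in (b) only that its boundary is a null set.

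**Complement 5.2: product limit bands.** For an estimator $G_n$ of $e^{-A}$, put $T_n=A_0+1-e^{A_0}G_n$. This correspondence is invertible and preserves adaptedness. Uniformly on $D(n,c)$,

$$n^{1/2}(T_n-A)=-e^{A_0}n^{1/2}(G_n-e^{-A})+O(n^{-1/2}).$$

The remainder is harmless, for the reason just given. Also, the product limit estimator differs from $e^{-\hat A_n}$ by $O_p(1/n)$. Applying theorem 2.1 with width $be^{A_0}$ therefore gives the same dichotomy for Kaplan–Meier bands in example 2.1.

## 6. Proofs.

**Proof of proposition 3.1.** Pass to a subsequence along which $(S_n,X_n)\Rightarrow(S,X)$. Put $\theta_h=(\int_0^{t_i}h\,d\Phi)_i$. For $h\in H_0$, the parameters $\alpha_{nh}$ lie eventually in some $D(n,c)$. The likelihood ratios in (2.6) are uniformly integrable, since their limits have mean one. As $K_0$ is closed, (2.2) gives

$$E[L_h(1);\,S-\theta_h\in K_0]\ge1-\eta.$$

If $m>2$, let $f$ be a bounded continuous function of $(S_i,Y_i)_{i\le2}$. Its counterpart at stage $n$ is $F_{nt_2}$-measurable, by adaptedness. Hence

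$$E[fL_h(1)]=E[fL_h(t_2)].$$

Both relations extend to all $h\in H$, because $h\mapsto L_h(t)$ is continuous in $L^1$ and $K_0$ is closed. Finally take $h$ constant on each $(t_{i-1},t_i]$, where $t_0=0$, and zero after $t_m$. Then $L_h(1)=dQ_{\theta_h}/dQ_0$, while $L_h(t_2)$ depends on $h$ only through the first two coordinates of $\theta_h$. ∎

**Proof of proposition 3.2.** The function $G(a)=\int_{K_0}\varphi(w-a)\,dw$ is even and log-concave. Its second derivative at $0$ in a direction $v\ne0$ is $\operatorname{Cov}(I_{K_0}(Y),V^2)$, where $V=v'\Sigma^{-1}Y$ and $Y\sim N(0,\Sigma)$. The function $P\{Y\in K_0\mid V\}$ is even and log-concave, and vanishes for large $|V|$. The covariance is therefore negative. Consequently, for some $c_0>0$,

$$G(a)\le G(0)-c_0(|a|^2\wedge1).$$

Define

$$G_y(a)=\int_{K_0}\frac{\pi(y+a-w)}{\pi(y)}\varphi(w-a)\,dw,$$

with value $0$ at infinite $a$. Then $\nabla G_y(0)=B(y)$. The ratio in the integrand minus one, and its first two derivatives in $a$, are bounded by $C\delta e^{C|a-w|}$. So $G_y-G$ has $C^2$ norm $O(\delta)$, uniformly in $y$. For small $\delta$, Taylor's formula on $|a|\le1$ and the uniform bound on $|a|>1$ give

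$$G_y(a)-G_y(0)\le-\tfrac12c_0(|a|^2\wedge1)+C\sum_{i:a_i\ne0}B_i(y)^2.$$

Integrating the coverage inequality of proposition 3.1 against $\pi$ yields

$$\int\pi(y)E[G_y(a)-G_y(0)\mid Y=y]\,dy\ge0.$$

The last two displays and the bound $\pi*\varphi\le C\pi$ imply (3.1). ∎

Case (ii) of proposition 4.1 rests on a differential inequality. For odd $k\ge3$ put

$$\Delta_\lambda(x,y,z)=(\lambda^kx,\lambda^ky,\lambda z),\qquad\mathcal L\gamma=\partial_x\gamma_1+(\partial_y+\partial_z^k)\gamma_2.\tag{6.1}$$

Say that $f$ has *degree* $r$ if $f\circ\Delta_\lambda=\lambda^rf$ for all $\lambda>0$.

**Lemma 6.1.** *There is a smooth $\gamma^0:R^3\setminus\{0\}\to R^2$ of degree $-k$ with $\mathcal L\gamma^0>0$ everywhere.*

*Proof.* Suppose there is none. Continuous functions of degree $-2k$ may be identified with continuous functions on the unit sphere. By the Hahn–Banach theorem, there is a non-zero positive functional $\ell$ on this space which annihilates $\mathcal L\gamma$ for every smooth $\gamma$ of degree $-k$. Define a non-zero positive Radon measure on $R^3\setminus\{0\}$ by

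$$\Pi(f)=\ell\Big(\int_0^\infty\lambda^{2k-1}f\circ\Delta_\lambda\,d\lambda\Big).$$

It satisfies $\Pi(f\circ\Delta_\lambda)=\lambda^{-2k}\Pi(f)$.

If $f=(f_1,f_2)$ is smooth with compact support, then $\gamma=\int\lambda^{k-1}f\circ\Delta_\lambda\,d\lambda$ has degree $-k$, and $\Pi(\mathcal Lf)=\ell(\mathcal L\gamma)=0$. Taking $f_2=0$ shows that $\partial_x\Pi=0$. So $\Pi$ gives no mass to $\{x=0\}$, and on one of the two half-spaces it equals $dx\otimes\sigma$ with $\sigma\ne0$. Here $\sigma$ is a positive Radon measure on the whole $(y,z)$ plane, with

$$\sigma(\Delta_\lambda U)=\lambda^k\sigma(U).\tag{6.2}$$

For a test function $\phi(z)$ put $m_\phi(dy)=\int\phi(z)\sigma(dy,dz)$. Taking $f_1=0$ shows that

$$m_\phi'=m_{\phi^{(k)}}\tag{6.3}$$

in the sense of distributions. Thus $m_\phi$ has a locally bounded density, and $\sigma([-\epsilon,\epsilon]\times[-1,1])=O(\epsilon)$. By (6.2), $\sigma([-1,1]\times[-\lambda,\lambda])$ stays bounded as $\lambda\to\infty$. Hence every strip $\{|y|\le y_0\}$ has finite mass.

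We may now take $\phi(z)=e^{i\omega z}$ in (6.3), obtaining $m_\phi(dy)=c(\omega)e^{(i\omega)^ky}dy$ with $c$ continuous. By (6.2), $c(\lambda\omega)=c(\omega)$, so $c\equiv c(0)>0$. The normalized $z$-marginal of $\sigma$ on the strip $0\le y\le1$ therefore has characteristic function

$$\int_0^1e^{(i\omega)^ky}dy.$$

This is $1+O(|\omega|^3)$ near $0$, so the marginal has second moment zero and its characteristic function is identically one. But the integral tends to zero as $\omega\to\infty$, a contradiction. ∎

**Proof of proposition 4.1.** In case (ii), put $z=\kappa\cdot\xi$, and let $k$ be the least integer for which $(\int z^kd\nu_i)_i\ne0$. Then $k$ is odd and at least $3$. Recombine the $h_i$ linearly so that this vector is $(0,k!)$. Since $M$ has rank two, there are linear forms $x,y$ in $\xi$ with $(\int x\,d\nu_i)_i=(1,0)$ and $(\int y\,d\nu_i)_i=(0,1)$. Use $(x,y,z)$ as coordinates, and define $\mathcal L$ by (6.1).

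In case (i), choose coordinates making $M$ the identity, and put $k=1$ and $\mathcal L=\operatorname{div}$.

In both cases let $\rho=|x|^{1/k}+|y|^{1/k}+|z|$, and give a multi-index $\beta$ the weight $w(\beta)=k\beta_1+k\beta_2+\beta_3$. We claim that there is a smooth $\gamma^1$ on $R^3$ with

$$\mathcal L\gamma^1\ge c(1+\rho)^{-2k},\qquad|\partial^\beta\gamma^1|\le C_\beta(1+\rho)^{-k-w(\beta)}.\tag{6.4}$$

In case (i) take the James–Stein field $\gamma^1(u)=u/(1+|u|^2)$, as in Brown, 1966. In case (ii), $\Delta_\lambda$ multiplies volume by $\lambda^{2k+1}$, so $\gamma^0$ and $\mathcal L\gamma^0$ are locally integrable. The distributional and pointwise versions of $\mathcal L\gamma^0$ agree. Indeed, their difference is supported at the origin and has degree $-2k$, while the point mass and its derivatives have degree at most $-2k-1$. Convolving $\gamma^0$ with a smooth compactly supported probability density now gives (6.4).

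For $\lambda\ge1$, the function $\gamma^\lambda=\lambda^{-k}\gamma^1\circ\Delta_{1/\lambda}$ satisfies (6.4) with $\lambda+\rho$ in place of $1+\rho$. Expand $\gamma_i^\lambda(u+\xi)$ to order $k$ in $\xi$, and integrate against $\nu_i$. By our normalizations, the terms of weight at most $k$ add up to $\mathcal L\gamma^\lambda(u)$. All other terms, and the remainder, have weight at least $k+1$. Moreover

$$\lambda+\rho(u)\le(\lambda+\rho(u+t\xi))(1+\rho(\xi)),\qquad0\le t\le1.\tag{6.5}$$

Since the $\nu_i$ have all moments, we may fix $\lambda$ so large that, for all $u$,

$$\sum_i\int\gamma^\lambda_i(u+\xi)\,d\nu_i=\mathcal L\gamma^\lambda(u)+O\big((\lambda+\rho(u))^{-2k-1}\big)\ge\tfrac12c(\lambda+\rho(u))^{-2k}.$$

Take $\gamma=\epsilon\gamma^\lambda$. Conditionally on the path up to $s$, the perturbation in (4.2) is a Cameron–Martin shift. Expanding its density shows that the left side of (4.2) minus the right side equals

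$$-\epsilon\sum_i\int\gamma_i^\lambda(u+\xi)\,d\nu_i+O\big(\epsilon^2E|\gamma^\lambda(u+\xi)|^2\big).$$

By (6.5) the last term is $O(\epsilon^2(\lambda+\rho(u))^{-2k})$. So one small $\epsilon$ gives (4.2) for all $u$. ∎

**Proof of proposition 5.1.** Let finite sets increase to a dense subset of $J$, including $s$ if $s\in J$. The corresponding band events decrease to those of $J$, by continuity of $b$ on $J$. It therefore suffices to treat finite $J$, provided that in (iii) we obtain a bound which survives the limit.

List $J\setminus\{0\}$, together with $u$ and $s$, as $t_1<t_2<\cdots$, and put $r_i=b(t_i)\le\infty$. A Gaussian step of variance $v$ acts on odd functions through a kernel on $(0,\infty)^2$ proportional to

$$e^{-(x^2+y^2)/2v}\sinh(xy/v).\tag{6.6}$$

This kernel is positive, and totally positive of order two because $x\coth x$ increases. So if two positive measures have a monotone ratio, their images have a ratio which is monotone in the same direction (Karlin, 1968).

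(i) The assertion is of the same type as the GHS inequality (Ellis, Monroe and Newman, 1976); we give a direct proof. Let $p_t$ be the density of $W_t$ on $K(0,t)$. We show by induction that $p_{t_i}(x)$ is log-concave as a function of $x^2$, which is clear for $i=1$. Put $v=t_{i+1}-t_i$ and

$$f(x)=p_{t_i}(x)e^{-x^2/2v},\qquad F(x)=\int_{|x|}^\infty wf(w)\,dw,\qquad m(\theta)=\int e^{\theta x}f(x)\,dx.$$

By the inductive hypothesis,

$$\frac{F(x)}{f(x)}=\frac12\int_0^\infty\frac{f(\sqrt{x^2+w})}{f(x)}\,dw$$

is non-increasing on $(0,r_i)$. Integration by parts gives

$$\frac{m'(\theta)}{\theta m(\theta)}=\frac{\int\cosh(\theta x)F(x)\,dx}{\int\cosh(\theta x)f(x)\,dx}.$$

This is non-increasing in $\theta>0$, because $\cosh(\theta'x)/\cosh(\theta x)$ increases in $x>0$ when $\theta'>\theta$. So $\log m$ is concave in $\theta^2$. On $|y|\le r_{i+1}$, $p_{t_{i+1}}(y)$ is proportional to $e^{-y^2/2v}m(y/v)$, which completes the induction. We have also shown that

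$$\chi_{t_i,t_{i+1}}(y)=\frac{m'(y/v)}{y\,m(y/v)}$$

is non-increasing.

For $t_i\le s$, let $\phi_i(y)=p_s(y)E[W_{t_i}\mid W_s=y,K(0,s)]$. This function arises from $xp_{t_i}(x)$ by applying the kernels (6.6) and restricting to the intervals $(0,r_j]$ in turn. It is therefore positive on $(0,b(s))$. The ratio $\phi_i/\phi_{i+1}$ is non-increasing, since at time $t_{i+1}$ it starts as $\chi_{t_i,t_{i+1}}$. Finally, $\chi_{u,s}$ is a product of such ratios.

(ii) By the Cameron–Martin formula, $-\psi_{h,s}(y)$ is the derivative at $a=0$ of the probability that $W+ah$ stays in the band after $s$, given $W_s=y$. Hence

$$\psi_{h,s}=\sum_{t_j\in J,\ t_j>s}h(t_j)c_j,$$

where $c_j$ is obtained from a positive point mass at $r_j$ by running the same operations backward from $t_j$ to $s$. If $j'>j$, then at time $t_j$ the precursor of $c_{j'}$ is a positive function on $(0,r_j]$, while that of $c_j$ is concentrated at the right endpoint. So $c_j/c_{j'}$ is non-decreasing. Summing over $j$ and $j'$ proves (ii).

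(iii) Put $\mu_j=\partial P(K)/\partial r_j\ge0$. The same differentiation, with symmetry, gives

$$-E[W_u\zeta(h);K]=\sum_{t_j\in J,\ t_j>u}h(t_j)\mu_j\,E[W_u\mid W_{t_j}=r_j,K(0,t_j)].$$

The conditional mean of $W_u$ is non-decreasing in the value of $W_{t_j}$, by total positivity of the Gaussian kernel. So at $r_j\ge b_0$ it is at least the conditional mean given $0<W_{t_j}<b_0$ and $K(0,t_j)$. Paths with a zero in $[u,t_j]$ contribute nothing to the latter, as one sees by changing their sign before the first such zero. Each conditional mean in the sum is therefore at least

$$c_u=E[W_u;\ |W|<b_0\text{ on }[0,\tau],\ W>0\text{ on }[u,\tau]]>0.$$

Also, $\sum h(t_j)\mu_j$ is the derivative at $0$ of the log-concave function $a\mapsto P\{|W|\le b+ah\}$. Thus

$$-E[W_u\zeta(h);K]\ge c_uP(K)\log\frac{P\{|W|\le b+h\}}{P(K)}.$$

This inequality passes to general $J$. Its right side is positive when $h$ is positive somewhere on $J$. ∎

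**Proof of proposition 5.2.** Call $s$ *good* if $p_s$ is not of the form $ce^{-\lambda y^2}$ on $|y|<b(s)$.

Good points are dense in $(t,\infty)$. If $s>t$ and $s\notin J$, then $p_s$ is the convolution of a normal density with a compactly supported density. Taking Fourier transforms shows that it is not normal, so $s$ is good.

If instead an interval $[a,a']$ lies in $J$, take $C$ so large that the maximum of $b(v)+Cv$ on $[a,a']$ is attained at some $s>a$. Then $b(v)\le b(s)+C(s-v)$ on $[a,s]$. A Brownian bridge ending at $(s,y)$ crosses this line with probability tending to one as $y\uparrow b(s)$. So $p_s(y)\to0$, although $p_s$ is positive inside the band, and again $s$ is good.

Now suppose that $\chi_{u,s}$ is constant for every $u\in J\cap(0,s)$. On a gap of $J\cup\{0,s\}$, the conditional mean of $W_u$ is linear in $u$. So $\chi_{u,s}$ is a constant $c_u$ for every $u\in(0,s)$. For $f\in C_c^\infty(-b(s),b(s))$ this gives

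$$\delta^{-1}E[(W_s-W_{s-\delta})f(W_s);K(0,s)]=\delta^{-1}(1-c_{s-\delta})\int yf(y)p_s(y)\,dy.$$

Replacing $K(0,s)$ by $K(0,s-\delta)$ changes the left side by $O(e^{-c/\delta})$. Gaussian integration by parts then shows that the left side tends to $\int f'p_s$ as $\delta\to0$. Hence $p_s'=-\lambda yp_s$ for some constant $\lambda$, and $s$ is not good. ∎

**Proof of theorem 2.2.** The loss $l=g(\|\cdot\|)$ is a.s. continuous at $W$, since $\|W\|$ has no atoms. We verify condition (i) of proposition 4.1.

Fix $r>0$. Let $\Gamma_t(x,y)$ be the transition density of Brownian motion killed at $\pm r$, and put $U(t,y)=\int\Gamma_{\tau-t}(y,z)\,dz$. For $0<v<t<\tau$,

$$H_r(v,t)\equiv E[W_vW_t;\|W\|\le r]=\iint\Gamma_v(0,x)\,x\,\Gamma_{t-v}(x,y)\,y\,U(t,y)\,dx\,dy.$$

Suppose $F$ solves the forward heat equation, $G$ solves the backward one, and both vanish at $\pm r$. Integration by parts gives

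$$\frac{d}{dt}\int xFG\,dx=\int FG_x\,dx,\qquad\frac{d^2}{dt^2}\int xFG\,dx=\tfrac12[F_xG_x]_{-r}^r.$$

Apply this first in $v$ and then in $t$, and use the sine series of $\Gamma$. The result is

$$\partial_v^2\partial_t^2H_r=a_r(v)e_r(t)k_r(t-v),$$

where $a_r(v)=-\partial_y\Gamma_v(0,r)$, $e_r(t)=-\partial_yU(t,r)$, and

$$k_r(\epsilon)=r^{-1}\sum_{j\ge1}(j\pi/r)^2e^{-(j\pi/r)^2\epsilon/2}.$$

The functions $a_r$ and $e_r$ are continuous, and are positive by Hopf's lemma. Comparison with killing at $r$ alone bounds them on compact subsets of $(0,\tau)$, uniformly in $r$. Viewed as a Riemann sum, $\epsilon^{3/2}k_r(\epsilon)$ is bounded uniformly in $r$ and $\epsilon$, and tends to $(2\pi)^{-1/2}$ as $\epsilon\to0$.

Put $s=\tau/2$ and $\Theta(v,t)=\int_{(0,\infty)}a_r(v)e_r(t)k_r(t-v)\,dg(r)$. By dominated convergence, $\Theta$ is continuous for $v<t$, and

$$\epsilon^{3/2}\Theta(s-j\epsilon,s+i\epsilon)\to c\,(i+j)^{-3/2},\qquad i,j=1,2,3,$$

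with $c>0$. The limit is a positive multiple of the Gram matrix of the functions $e^{-jx}$ in $L^2((0,\infty),x^{1/2}dx)$. It is therefore invertible, and we fix $\epsilon$ so small that the matrix on the left is invertible too.

Let $f_j$ and $h_i$ be smooth probability densities concentrated near $s-j\epsilon$ and $s+i\epsilon$. Take $\xi_j=\zeta(f_j)=-\int f_j''W$. We have $E\zeta(h_i)\xi_j=0$, and a.s.

$$g(\|W\|)=g(\infty)-\int I\{\|W\|\le r\}\,dg(r).$$

Hence (4.1) becomes

$$M_{ij}=\iint f_j(v)h_i(t)\,\Theta(v,t)\,dv\,dt.$$

This matrix is invertible when the densities are sufficiently concentrated. Corollary 4.1 now gives the theorem. ∎
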